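# Capacitated power dominating set problem: a compact formulation with a sublinear integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacitated power dominating set problem asks for the fewest measurement devices, each with $k$ channels, that monitor a network on $n$ vertices. Lucci, Delle Donne and Escalante formulated it as an integer program with exponentially many constraints, given by forbidden propagation sets. We replace these constraints by an explicit system of polynomial size that implies all of them, and all of their extended versions, in the linear relaxation. For every fixed $k$ and every graph, the optimum is at most quadratic in the value of the new relaxation, up to logarithmic factors. The integrality gap is therefore $O(\sqrt{n\log n\log\log n})$. In contrast, the earlier formulations have gap $\Omega(n)$, even when imposed together. A variant, also of polynomial size, has a gap nearly linear in the width of a given tree decomposition. The proofs rest on a rigidity property: a fractional solution of small value nearly determines its propagations, up to reversal.

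## 1. Introduction

The state of an electrical network is monitored by phasor measurement units (PMUs). Physical laws allow some unmeasured quantities to be inferred from measured ones, so few devices may suffice. Minimizing their number is the power dominating set problem (PDS) (Haynes et al., 2002). When each device can measure only $k$ incident lines, one obtains the capacitated power dominating set problem (CPDS). The case $k=0$ contains the zero forcing problem.

Exact methods rely mainly on integer linear programming (ILP). Infection models (Brimkov et al., 2019; Jovanovic and Voss, 2020) are small, but order the vertices through big-$M$ constraints. Fort models (Bozeman et al., 2019) are covering problems with exponentially many constraints. Cameron and Pulaj (2025) discuss both kinds for zero forcing. For CPDS, the closest work is that of Lucci et al. (2026). They prove that excluding *forbidden propagation sets* gives a correct formulation, FPS-IP, and they tighten it to a formulation EFPS-IP. Both have exponential size and are solved by separating integer points.

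Much less is known about the quality of the linear relaxations. Aazami and Stilp (2009) approximate PDS within a factor linear in the treewidth. Cameron et al. (2024) approximate zero forcing within the pathwidth plus one, and their proof bounds the gap of the fort relaxation by the same quantity. Both widths can be linear in $n$. We know of no earlier formulation shown to have a sublinear gap on all graphs, even for $k=0$.

We give such a formulation. It consists of local distributions in the manner of Sherali and Adams (1990), combined through a disjunction in the manner of Balas (1998). The use of triangle inequalities to imply cycle inequalities is classical; see Rankooh and Järvisalo (2026) for a recent comparison of acyclicity encodings. The main new ingredient is the rigidity result of Section 3.2. Our claims concern the strength of relaxations, and we claim no new approximation ratio.

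Section 2 fixes the notation. Section 3 introduces patterns and proves their structural properties. Section 4 presents the formulation and bounds its gap. Section 5 compares it with the formulations in the literature, and Section 6 concludes. Write $\mathrm{OPT}$ for the optimal value of CPDS and put $g(\tau)=\ln(\tau+16)\ln\ln(\tau+16)$. The contributions are the following.

- We give a correct formulation of polynomial size, with the binary variables of FPS-IP and no big-$M$ precedence constraints. Its relaxation implies every constraint of FPS-IP and EFPS-IP (Proposition 3).
- Our main result is that its relaxation value $z$ satisfies $\mathrm{OPT}=O\big((k+1)^2z^2\,g((k+1)z)\big)$. Hence its gap is $O\big((k+1)\sqrt{n\,g(n)}\big)$ (Proposition 4).
- Given a tree decomposition of width $t$, we obtain gap $O((k+1)(t+1)g(t))$, with a polynomial size bound independent of $t$ (Proposition 5).
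- The relaxation of EFPS-IP can have value $0$ when $\mathrm{OPT}\ge n/5$. For fixed $k$, the five formulations studied by Lucci et al. jointly have gap $\Omega(n)$ (Proposition 6). A polynomial dependence on $k$ in our main result is unavoidable unless $\mathcal P=\mathcal{NP}$ (Proposition 7).

## 2. Capacitated power dominating set problem

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices and maximum degree $\Delta$. We write $\delta(v)$, $N(v)$ and $N[v]$ for the degree and the open and closed neighborhoods of $v$. For $F\subseteq V$, the set $N(F)$ consists of the vertices outside $F$ with a neighbor in $F$. Cycles of digraphs are directed and simple. The bracket $[\,\cdot\,]$ around a statement is its indicator, and $y(X)=\sum_{i\in X}y_i$ for a vector $y$.

An instance of CPDS consists of $G$, a set $V_P\subseteq V$ of zero-injection vertices, and an integer $k\ge0$. One chooses a set $S_\rho\subseteq V$ of PMU locations and, for each $u\in S_\rho$, a set $\rho(u)\subseteq N(u)$ of at most $k$ neighbors. Vertices become monitored by two rules.

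- **(DR)** Every $u\in S_\rho$ monitors $\{u\}\cup\rho(u)$.
- **(PR)** If $u\in V_P$, $v\in N(u)$ and all of $N[u]\setminus\{v\}$ is monitored, then $u$ monitors $v$.

The goal is to monitor $V$ with $|S_\rho|$ minimum. A calculation of the monitored set is *proper* if it never monitors a vertex twice.

### 2.1 Propagations and precedence digraph

A *propagation* is an ordered pair $(u,v)$ of adjacent vertices, and $v$ is its *target*. Let $A=A(G)$ be the set of all propagations, and let $A_P$ contain those with $u\in V_P$. Following Lucci et al., the *precedence digraph* $D_R$ of $R\subseteq A$ has vertex set $V$ and arcs $(x,v)$ for $(u,v)\in R$ and $x\in N[u]\setminus\{v\}$. A set $F\subseteq A_P$ is a *forbidden propagation set* (FPS) if $D_F$ has a cycle.

We call $R\subseteq A$ *admissible* if its members have distinct targets and $D_R$ is acyclic. Its *roots* are the vertices that are not targets. Admissible sets are the forcing arc sets of Cameron et al. (2024), and the least possible number of roots is the zero forcing number $Z(G)$.

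**Remark 1.**

(a) An admissible set has at least one root. It has at most one propagation leaving each vertex, since two would impose a 2-cycle. Its subsets, and its restrictions to induced subgraphs, are admissible.

(b) The propagations of a proper calculation form an admissible set, since every precedence agrees with the order of monitoring. Conversely, if $R\subseteq A_P$ is admissible and its roots are monitored, then (PR) monitors $V$ along a topological order of $D_R$.

(c) We have $\mathrm{OPT}\le Z(G)+|V\setminus V_P|$. Indeed, take an admissible set with $Z(G)$ roots, delete its propagations outside $A_P$, and place a PMU at every root of the remaining set.

## 3. Patterns and local systems

This section depends only on $G$. Each vertex $v$ has two *events*: $v^-$, when it becomes monitored, and $v^+$, when it is ready to pass the monitoring on. It also has labels $a_v$ and $b_v$, naming the vertex that propagates to it and the vertex to which it propagates. The symbol $\bot$ means that there is none.

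**Definition 1.** A *pattern* on $Q\subseteq V$ consists of a linear order $\prec$ on the events of $Q$ and labels $a_v,b_v\in N(v)\cup\{\bot\}$ for $v\in Q$, such that:

1. $v^-\prec v^+$ for all $v\in Q$;
2. for adjacent $u,v\in Q$, the statements $u^+\prec v^-$, $\ b_u=v$ and $a_v=u$ are equivalent.

Labels may name vertices outside $Q$. A pattern restricts to a pattern on each subset of $Q$.

**Remark 2.** Suppose that $u,v\in Q$ and $a_v=u$. Then $x^-\prec u^+\prec v^-$ for every $x\in Q\cap N[u]$ other than $v$. In particular $u^-\prec v^+$, so $b_v\ne u$.

**Lemma 1.** *For every admissible set $R$, there is a pattern on $V$ in which $a_v=u$ exactly when $(u,v)\in R$.*

*Proof.* By Remark 1(a), $R$ defines the labels. List the events $v^-$ in a topological order of $D_R$. Insert $u^+$ immediately before $v^-$ when $(u,v)\in R$, and put the remaining events at the end. If $(u,v)\in R$ and $x\in N[u]\setminus\{v\}$, then $x^-$ precedes $v^-$, and hence also $u^+$. Both conditions of Definition 1 follow. ∎

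### 3.1 Local systems

**Definition 2.** A *local system* gives a probability distribution on the patterns on $Q$ for each $Q$ with $|Q|\le4$, consistently under restriction.

These distributions need not come from a distribution on all of $V$. A function of the pattern on at most four vertices nevertheless has a well-defined expectation. Expectations of sums of such functions are always taken term by term, after expanding products. After conditioning on the pattern on two vertices, each term may still involve two further vertices.

Put $T=\sum_v[a_v=\bot]$ and $\bar T=\sum_v[b_v=\bot]$. For $\ell\ge1$, a local system is *$\ell$-bounded* if $\mathbb E\,T\le\ell$ and $\mathbb E\,T^2\le\ell^2$.

The *mirror* of a pattern is obtained by reversing the order, exchanging $v^-$ with $v^+$, and exchanging $a_v$ with $b_v$. It is again a pattern. This is the local form of the reversal of forcing chains (Barioli et al., 2010). A local system is *symmetric* if it is invariant under taking mirrors.

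**Lemma 2.** *Every local system satisfies $\mathbb E\,T=\mathbb E\,\bar T$ and $\mathbb E\,T^2=\mathbb E\,T\bar T=\mathbb E\,\bar T^2$. If $G$ has an $\ell$-bounded local system, then it has a symmetric one.*

*Proof.* If $f$ depends on one vertex, then $[a_v=u]=[b_u=v]$ gives
$$\mathbb E(fT)=n\,\mathbb Ef-\sum_{(u,v)\in A}\mathbb E\big(f\,[a_v=u]\big)=\mathbb E(f\bar T).$$
Apply this to $f=1$ and to the summands of $T$ and $\bar T$. It follows that the average of an $\ell$-bounded system and its mirror is $\ell$-bounded. ∎

### 3.2 Rigidity of local systems

Fix a symmetric $\ell$-bounded local system. On each set $Q$ we now draw a *pair* of independent patterns, and use primes for the second one. The distributions of pairs are also consistent under restriction.

The argument is motivated by the case of two patterns on all of $V$. Their orders serve as two coordinates in the plane. The propagations on which they differ form $O(\ell)$ decreasing paths. Those on which the first differs from the mirror of the second form $O(\ell)$ increasing paths. Paths of opposite kinds cross at most once, so there are $O(\ell^2)$ crossings. A local system has no such paths, and we recover the count through a potential.

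For $(u,v)\in A$, let $Y_{uv}=[u^+\prec v^-]$, and call the two ordered pairs $(u^+,v^-)$ and $(v^-,u^+)$ *links*. A link $(\alpha,\gamma)$ is a *step* if $\alpha\prec\gamma$ and $\gamma\prec'\alpha$. Let $I_{\alpha\gamma}$ be the indicator of this, so that $I_{u^+v^-}-I_{v^-u^+}=Y_{uv}-Y'_{uv}$. Define
$$e(u^+)=[b'_u=\bot]-[b_u=\bot],\qquad e(v^-)=[a_v=\bot]-[a'_v=\bot],$$
and let $e_+=\max(e,0)$ and $e_-=\max(-e,0)$.

Let $\omega$ be a pair of positive probability on a set $Q$ with $|Q|\le2$, and let $\mathbb E_\omega$ denote expectation conditioned on $\omega$. For each event $\alpha$ of $V$, let $\chi_\alpha$ be a function of the pair on $Q$ together with the vertex of $\alpha$. Then
$$\mathbb E_\omega\sum_{\text{links }(\alpha,\gamma)}I_{\alpha\gamma}(\chi_\alpha-\chi_\gamma)=\mathbb E_\omega\sum_\alpha e(\alpha)\chi_\alpha. \tag{1}$$
Indeed, the terms on the left containing $\chi_{u^+}$ add up to
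$$\sum_{v\in N(u)}\mathbb E_\omega\Big(\chi_{u^+}\big([b_u=v]-[b'_u=v]\big)\Big)=\mathbb E_\omega\big(\chi_{u^+}e(u^+)\big).$$
The terms containing $\chi_{v^-}$ are treated in the same way, using $Y_{uv}=[a_v=u]$.

For events $\mu,\nu$ of $Q$, define the real number
$$\Phi_\omega(\mu,\nu)=\mathbb E_\omega\Big(\sum_\alpha e_+(\alpha)[\alpha\preceq\mu][\alpha\preceq'\nu]+\sum_{(\alpha,\gamma)}I_{\alpha\gamma}[\gamma\preceq\mu][\gamma\preceq'\nu\prec'\alpha]\Big). \tag{2}$$
It measures the flow of steps that starts in, or enters, the quadrant with upper corner $(\mu,\nu)$. Every term of (1) and (2) involves at most four vertices.

**Lemma 3.** *For events of $Q$, ordered as in $\omega$, the following hold.*

*(a) $0\le\Phi_\omega(\mu,\nu)\le\mathbb E_\omega(T+\bar T')$.*

*(b) If $\mu_1\preceq\mu_2$ and $\nu_1\preceq'\nu_2$, then $\Phi_\omega(\mu_1,\nu_1)\le\Phi_\omega(\mu_2,\nu_2)$.*

*(c) Let $v\in Q$, $\ a_v=x\ne\bot$ and $\mu_1\prec v^-\preceq\mu_2$. If $v^-\preceq'\nu\prec'x^+$ with probability one given $\omega$, then $\Phi_\omega(\mu_2,\nu)\ge\Phi_\omega(\mu_1,\nu)+1$.*

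*Proof.* (a) All terms of (2) are nonnegative. For the upper bound, drop the factors involving $\mu$. By (1) with $\chi_\alpha=[\nu\prec'\alpha]$, the second sum then has expectation $\mathbb E_\omega\sum_\alpha e(\alpha)[\nu\prec'\alpha]$. Hence
$$\Phi_\omega(\mu,\nu)\le\mathbb E_\omega\sum_\alpha e_+(\alpha)\le\mathbb E_\omega(T+\bar T').$$

(b) Each term of (2) is nondecreasing in $\mu$. Now take $\chi_\alpha=[\alpha\preceq\mu][\alpha\preceq'\nu]$. For a step $(\alpha,\gamma)$,
$$\chi_\alpha-\chi_\gamma=[\alpha\preceq\mu\prec\gamma][\alpha\preceq'\nu]-[\gamma\preceq\mu][\gamma\preceq'\nu\prec'\alpha].$$
Thus (1) turns (2) into
$$\Phi_\omega(\mu,\nu)=\mathbb E_\omega\Big(\sum_\alpha e_-(\alpha)[\alpha\preceq\mu][\alpha\preceq'\nu]+\sum_{(\alpha,\gamma)}I_{\alpha\gamma}[\alpha\preceq\mu\prec\gamma][\alpha\preceq'\nu]\Big),$$
and each of these terms is nondecreasing in $\nu$.

(c) The link $(x^+,v^-)$ is a step with probability one given $\omega$. Its term in (2) is $0$ for $\mu_1$ and $1$ for $\mu_2$. No other term decreases. ∎

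From now on $\omega$ is random, and we omit it from the notation. Suppose that $\mu,\nu$ are events of a single vertex $v$ and that $f$ depends only on the pair on $\{v\}$. By consistency, $\mathbb E(f\,\Phi(\mu,\nu))$ has the same value whether $\omega$ is drawn on $\{v\}$ or on a set $\{u,v\}$. We refer to this fact as *averaging*.

A vertex $v$ with $a_v,b_v\ne\bot$ is *parallel* if $(a'_v,b'_v)=(a_v,b_v)$, and *antiparallel* if $(a'_v,b'_v)=(b_v,a_v)$.

**Lemma 4.** *There are numbers $\beta_v\ge0$ with $\sum_v\beta_v\le4\ell^2$ such that:*

*(a) $\Pr(v\text{ is neither parallel nor antiparallel})\le2\Pr(a_v=\bot)+2\beta_v$ for all $v\in V$;*

*(b) $\Pr(u\text{ is parallel and }v\text{ is antiparallel})\le\beta_u+\beta_v$ for all $uv\in E$.*

*Proof.* For $(u,v)\in A$, draw $\omega$ on $\{u,v\}$ and put
$$J_{uv}=(Y_{uv}-Y'_{vu})\big(\Phi(v^-,v^+)-\Phi(u^+,u^-)\big),\qquad \beta_v=\sum_{u\in N(v)}\mathbb E\,J_{uv}.$$
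If the first factor is $1$, then $u^+\prec v^-$ and $u^-\prec'v^+$. If it is $-1$, both relations are reversed. So $J_{uv}\ge0$ by Lemma 3(b).

The first factor equals both $[a_v=u]-[b'_v=u]$ and $[b_u=v]-[a'_u=v]$. Averaging therefore gives
$$\sum_v\beta_v=\sum_v\mathbb E\Big(\big([b'_v=\bot]-[a_v=\bot]\big)\Phi(v^-,v^+)\Big)+\sum_u\mathbb E\Big(\big([b_u=\bot]-[a'_u=\bot]\big)\Phi(u^+,u^-)\Big).$$
By Lemma 3(a), this is at most $\mathbb E\big((\bar T'+\bar T)(T+\bar T')\big)$. Each of the four products has expectation at most $\ell^2$, by Lemma 2 and independence.

(a) Consider a pair on $\{u,v\}$ with $a_v=u\notin\{a'_v,b'_v\}$. Then $Y_{uv}=1$ and $Y'_{uv}=Y'_{vu}=0$. Let $\nu$ be the later of $u^-$ and $v^-$ in $\prec'$. It precedes both $u^+$ and $v^+$ in that order. Lemma 3(b) and (c), with $x=u$, give
$$\Phi(u^+,u^-)\le\Phi(u^+,\nu)\le\Phi(v^-,\nu)-1\le\Phi(v^-,v^+)-1.$$
Thus $J_{uv}\ge1$. Summing over $u$, we obtain $\Pr(a_v\notin\{\bot,a'_v,b'_v\})\le\beta_v$.

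Mirroring the first pattern gives the same bound for $b_v$, and shows that $\Pr(b_v=\bot)=\Pr(a_v=\bot)$. Outside these four exceptional cases, $a_v$ and $b_v$ are vertices in $\{a'_v,b'_v\}$. They are distinct with probability one by Remark 2, so $v$ is parallel or antiparallel.

(b) Let $x\in N(u)$, and consider a pair on $\{x,u\}$ in which $u$ is parallel.

- If $a_u=x$, the first factor of $J_{xu}$ is $1$, and $x^+\prec u^-$ and $x^-\prec'u^-$. Hence $J_{xu}\ge\Phi(u^-,u^+)-\Phi(u^-,u^-)$.
- If $b_u=x$, that factor is $-1$, and $u^+\prec x^+$ and $u^+\prec'x^-$. Hence $J_{xu}\ge\Phi(u^+,u^+)-\Phi(u^-,u^+)$.

Summing over $x$ and averaging, we find
$$\beta_u\ge\mathbb E\Big([u\text{ is parallel}]\,\big(\Phi(u^+,u^+)-\Phi(u^-,u^-)\big)\Big).$$
We evaluate this expectation on $\{u,v\}$. Its integrand is nonnegative by Lemma 3(b).

Suppose that $u$ is parallel, $v$ is antiparallel and $u^-\prec v^-$. The first assumption gives $Y_{uv}=Y'_{uv}$ and $Y_{vu}=Y'_{vu}$, and the second gives $Y_{uv}=Y'_{vu}$. These four values cannot all be $1$, by Remark 2, so all are $0$. Thus $u^-$ and $v^-$ precede $u^+$ and $v^+$ in both orders.

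Let $\nu$ be the later of $u^-$ and $v^-$ in $\prec'$, and let $x=a_v=b'_v$. With conditional probability one, $v^-\preceq'\nu\prec'v^+\prec'x^-\prec'x^+$. Since $u^-\prec v^-\prec u^+$, Lemma 3(b) and (c) give
$$\Phi(u^-,u^-)\le\Phi(u^-,\nu)\le\Phi(u^+,\nu)-1\le\Phi(u^+,u^+)-1.$$
Consequently,
$$\Pr(u\text{ parallel},\ v\text{ antiparallel},\ u^-\prec v^-)\le\beta_u.$$
Mirroring the second pattern exchanges parallel and antiparallel vertices and preserves $\prec$. So the case $v^-\prec u^-$ has probability at most $\beta_v$. ∎

We now return to a single pattern. For each vertex $v$ of degree at least two, choose distinct neighbors $p_v,\bar p_v$ that maximize $\Pr(\{a_v,b_v\}=\{p_v,\bar p_v\})$. Define the *direction* of $v$ by
$$\xi_v=\begin{cases}+1&\text{if }(a_v,b_v)=(p_v,\bar p_v),\\-1&\text{if }(a_v,b_v)=(\bar p_v,p_v),\\0&\text{otherwise.}\end{cases}$$
For the remaining vertices, put $\xi_v=0$. Mirroring negates all directions.

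**Proposition 1.** *There are weights $c_v\ge0$ with $c(V)\le36\ell^2$, and signs $\eta_{uv}\in\{-1,+1\}$ on the edges, such that*
$$\Pr(\xi_v=0)\le c_v/2\quad(v\in V),\qquad \Pr(\xi_u\xi_v\ne\eta_{uv})\le c_u+c_v\quad(uv\in E).$$

*Proof.* Let $\epsilon_v=\Pr(\xi_v=0)$ and $c_v=2\epsilon_v+4\beta_v$. The probability that $v$ is parallel or antiparallel is the sum of $\Pr(\{a_v,b_v\}=B)^2$ over the two-element sets $B\subseteq N(v)$. This sum is at most $1-\epsilon_v$. Lemma 4(a) gives $\epsilon_v\le2\Pr(a_v=\bot)+2\beta_v$, whence $c(V)\le4\ell+32\ell^2\le36\ell^2$.

For an edge $uv$, let $\pi_\pm=\Pr(\xi_u\xi_v=\pm1)$, and let $\eta_{uv}$ be a sign of largest probability. By symmetry, each value $(i,j)\in\{\pm1\}^2$ of $(\xi_u,\xi_v)$ has probability $\pi_{ij}/2$, where $ij$ is the product. By Lemma 4(b),
$$\pi_+\pi_-=\Pr(\xi'_u=\xi_u\ne0,\ \xi'_v=-\xi_v\ne0)\le\beta_u+\beta_v.$$
If $\epsilon_u+\epsilon_v\ge1/2$, then $c_u+c_v\ge1$ and there is nothing to prove. Otherwise $\max(\pi_+,\pi_-)\ge1/4$, so
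$$\Pr(\xi_u\xi_v\ne\eta_{uv})\le\epsilon_u+\epsilon_v+\min(\pi_+,\pi_-)\le\epsilon_u+\epsilon_v+4(\beta_u+\beta_v)\le c_u+c_v.\qquad∎$$

**Remark 3.** The order $\ell^2$ in Proposition 1 is best possible. In the $\ell\times\ell$ grid, sweeping along the rows and sweeping along the columns give two admissible sets with $\ell$ roots each. Under the uniform distribution on their patterns and mirrors, $\Pr(\xi_v=0)\ge1/2$ for every $v$.

### 3.3 From local systems to admissible sets

We first make the signs consistent, using the region-growing method of Leighton and Rao (1999) and Garg et al. (1996). Put $K=36\ell^2$. Exchanging $p_v$ with $\bar p_v$ negates $\xi_v$ and the signs of the edges at $v$, and preserves Proposition 1.

For any walk $v_0,\dots,v_m$ with $m\ge1$, induction on $m$, using the triple $v_0,v_{m-1},v_m$, gives
$$\Pr\Big(\xi_{v_0}\xi_{v_m}\ne\prod_{i=1}^m\eta_{v_{i-1}v_i}\Big)\le\sum_{i=1}^m(c_{v_{i-1}}+c_{v_i}). \tag{3}$$

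**Lemma 5.** *There is a set $X$ with $|X|\le8K\ln(8K)$ such that $c_v<1/4$ for all $v\notin X$ and, after suitable exchanges, every edge of $G-X$ has sign $+1$.*

*Proof.* We repeatedly remove a ball from the current graph, which is initially $G$. Choose a vertex $r$. For $v$ in its component, let $d(v)$ be the least $c$-weight of an $r$–$v$ path, counting both ends. If $d<1/4$ on the whole component, remove that component as one ball.

Otherwise, for $0<\theta\le1/4$, put
$$B(\theta)=\{v:d(v)<\theta\},\qquad\Gamma(\theta)=\{v:d(v)-c_v<\theta\le d(v)\},\qquad W(\theta)=\int_0^\theta|\Gamma(\tau)|\,d\tau.$$
In the current graph, $N(B(\theta))\subseteq\Gamma(\theta)$. Moreover $W(\theta)\le c(B(\theta)\cup\Gamma(\theta))\le K$. A shortest path to a vertex with $d\ge1/4$ meets every $\Gamma(\theta)$, so $W(1/8)\ge1/8$. Therefore
$$\int_{1/8}^{1/4}\frac{|\Gamma(\theta)|}{W(\theta)}\,d\theta=\ln\frac{W(1/4)}{W(1/8)}\le\ln(8K),$$
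and some $\theta\in[1/8,1/4]$ satisfies $|\Gamma(\theta)|\le8\ln(8K)\,W(\theta)$. Take $B(\theta)$ as a ball, add $\Gamma(\theta)$ to $X$, and remove both sets.

Each round removes $r$, and the removed sets are disjoint. Hence the process ends with $|X|\le8K\ln(8K)$. No edge joins different balls, and $c_v\le d(v)<1/4$ inside a ball.

For $v$ in a ball, let $\eta_v$ be the product of the signs along a fixed shortest path from $r$. An edge $uv$ of the ball forms a closed walk with the paths to $u$ and $v$. For this walk, the right side of (3) is at most $2d(u)+2d(v)<1$. Since $\xi_r^2$ never equals $-1$, the product of the signs on the walk is $+1$. Thus $\eta_{uv}=\eta_u\eta_v$, and it suffices to exchange at the vertices with $\eta_v=-1$. ∎

We also use the following theorem of Seymour (1995), stated in its dual form. If nonnegative vertex weights of total at most $\tau$, where $\tau\ge1$, give every cycle of a digraph weight at least one, then some set of $O(\tau g(\tau))$ vertices meets all its cycles.

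**Proposition 2.** *If $G$ has an $\ell$-bounded local system, then $Z(G)=O(\ell^2g(\ell))$.*

*Proof.* By Lemma 2, we may assume that the system is symmetric. Take $X$ and the exchanges from Lemma 5. For $v\notin X$, symmetry and Proposition 1 give $\Pr(\xi_v=1)>7/16>1/3$. If also $p_v=u$, then $\Pr(b_u=v)=\Pr(a_v=u)>1/3$. So each vertex $u$ equals $p_v$ for at most two vertices $v\notin X$. Put
$$U=\{v\notin X:p_v\notin X\},\qquad R=\{(p_v,v):v\in U\}.$$
Then $|V\setminus U|\le3|X|$.

Let $v_0,\dots,v_m=v_0$ be a cycle of $D_R$, and write $u_i=p_{v_i}$. Every $v_i$ lies in $U$, and $v_{i-1}\in N[u_i]\setminus\{v_i\}$. By Remark 2, $\xi_{v_i}=1$ implies $v_{i-1}^-\prec v_i^-$ with probability one. Let
$$h_i=\Pr(\xi_{v_i}=1,\ v_0^-\prec v_i^-).$$
Then $h_1>1/3$ and $h_m=0$. For $2\le i\le m$, transitivity on $\{v_0,v_{i-1},v_i\}$ gives
$$h_{i-1}-h_i\le\Pr(\xi_{v_{i-1}}=1,\ \xi_{v_i}\ne1)\le c_{v_{i-1}}+2c_{u_i}+c_{v_i}.$$
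The last inequality is (3) for the walk of length one or two from $v_{i-1}$ to $v_i$ through $u_i$, which lies in $G-X$. Summing over $i$, we get $\sum_{i=1}^m(c_{v_i}+c_{u_i})\ge1/6$.

Give each $v\in U$ the weight $6(c_v+c_{p_v})$, and all other vertices weight zero. Every cycle of $D_R$ has weight at least one, and the total weight is at most $18K$. By Seymour's theorem, a set $X_1$ of $O(Kg(K))$ vertices meets all cycles.

Delete from $R$ the propagations with target in $X_1$. No arc of the new precedence digraph enters $X_1$, so the remaining set is admissible. It has at most $3|X|+|X_1|=O(\ell^2g(\ell))$ roots. ∎

## 4. Integer linear programming formulations

We keep the binary variables of Lucci et al. The variable $s_v$ indicates a PMU at $v$. For $\delta(u)>k$, the variable $w_{uv}$ indicates $v\in\rho(u)$. The variable $y_{uv}$ indicates that $(u,v)\in A_P$ is applied, and we set $y=0$ on $A\setminus A_P$. Their constraints are
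$$s_v+\sum_{u\in N(v):\,\delta(u)\le k}s_u+\sum_{u\in N(v):\,\delta(u)>k}w_{uv}+\sum_{u\in N(v)}y_{uv}\ge1\qquad v\in V, \tag{4}$$
$$\sum_{v\in N(u)}w_{uv}\le k\,s_u\qquad u\in V,\ \delta(u)>k, \tag{5}$$
$$\sum_{u\in N(v)}y_{uv}\le1\qquad v\in V, \tag{6}$$
$$\sum_{v\in N(u)}y_{uv}\le1-[\delta(u)\le k]\,s_u\qquad u\in V_P, \tag{7}$$
$$y(\varphi(C))\le|C|-1\qquad C\text{ a cycle of }D_{A_P}. \tag{8}$$
Here $\varphi(x,v)=\{(u,v)\in A_P:x\in N[u]\setminus\{v\}\}$, and $\varphi(C)$ is the disjoint union of these sets over the arcs of $C$.

EFPS-IP minimizes $s(V)$ subject to (4), (5) and (8), with (6) and (7) as optional strengthenings. FPS-IP replaces (8) by $y(F)\le|F|-1$ for the minimal FPSs $F$. For $0\le y\le1$ these inequalities follow from (8), because $F$ contains $|C|$ members of $\varphi(C)$ whenever $C$ is a cycle of $D_F$.

### 4.1 Formulation based on patterns

Let $q$ range over the powers of two with $1\le q\le n$. Introduce a continuous variable $\lambda^q_\sigma\ge0$ for each $q$ and each pattern $\sigma$ on at most four vertices, including the empty pattern $\emptyset$. For a condition on the labels of one or two vertices, $\lambda^q(\text{condition})$ denotes the sum of $\lambda^q_\sigma$ over the patterns on those vertices that satisfy it.

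Let $\Lambda(G)$ be the set of $y\in\mathbb R^A$ for which the following system is feasible:
$$\sum_q\lambda^q_\emptyset=1,\qquad\qquad y_{uv}=\sum_q\lambda^q(a_v=u)\quad\text{for }(u,v)\in A, \tag{9}$$
$$\lambda^q_\sigma=\sum_{\tau\text{ on }Q\cup\{v\}\text{ extending }\sigma}\lambda^q_\tau\qquad\text{for all }q,\ |Q|\le3,\ \sigma\text{ on }Q,\ v\notin Q, \tag{10}$$
$$q\lambda^q_\emptyset\le\sum_{v\in V}\lambda^q(a_v=\bot)\le2q\lambda^q_\emptyset,\qquad\sum_{u,v\in V}\lambda^q(a_u=a_v=\bot)\le4q^2\lambda^q_\emptyset\qquad\text{for all }q. \tag{11}$$
The last sum runs over ordered pairs and includes $u=v$. The index $q$ records the approximate number of roots, which lets linear constraints control its second moment. The formulation is
$$\text{(PAT-IP)}\qquad\min\{\,s(V):\ (4)\text{–}(7),\ y\in\Lambda(G),\ s,w,y\text{ binary}\,\}.$$

**Proposition 3.** *PAT-IP is a correct formulation for CPDS with $O(n^4(\Delta+1)^8\log(2n))$ variables and constraints. Every point of its linear relaxation satisfies all constraints of FPS-IP and EFPS-IP.*

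*Proof.* A set of at most four vertices carries at most $8!\,(\Delta+1)^8$ patterns, which gives the size.

Take a point of the relaxation. By (9) and (10), $\sum_q\lambda^q$ is a local system with $y_{uv}=\Pr(a_v=u)$. For an arc $(x,v)$ of $D_{A_P}$, Remark 2 yields
$$y(\varphi(x,v))=\sum_{(u,v)\in\varphi(x,v)}\Pr(a_v=u,\ x^-\prec v^-)\le\Pr(x^-\prec v^-).$$
Let $C$ be a cycle with vertices $v_0,\dots,v_m=v_0$. For $2\le i\le m$, transitivity gives
$$\Pr(v_i^-\preceq v_0^-)\le\Pr(v_{i-1}^-\preceq v_0^-)+\Pr(v_i^-\prec v_{i-1}^-).$$
The left side equals $1$ for $i=m$. Hence $\sum_{i=1}^m\Pr(v_i^-\prec v_{i-1}^-)\ge1$, and
$$y(\varphi(C))\le\sum_{i=1}^m\Pr(v_{i-1}^-\prec v_i^-)\le m-1.$$
This proves (8), and with it the FPS constraints.

Now let $(s,w,y)$ be binary and feasible. Place PMUs according to $s$. Let $\rho(u)=N(u)$ if $\delta(u)\le k$, and let $\rho(u)=\{v:w_{uv}=1\}$ otherwise. By (5), the capacities are respected. By (6) and (8), the support of $y$ is admissible. Its roots are monitored through (DR), by (4) and (5). By Remark 1(b), all vertices are monitored.

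Conversely, take a solution $\rho$ of CPDS. We may assume that $\rho(u)=N(u)$ whenever $u\in S_\rho$ and $\delta(u)\le k$. Choose a proper calculation that exhausts (DR) first, and let $R$ be its set of propagations. The vectors encoding $\rho$ and $R$ satisfy (4)–(7). Choose $q$ so that the number of roots of $R$ lies between $q$ and $2q$. Put $\lambda^q_\sigma=1$ on the restrictions of the pattern from Lemma 1, and set all other $\lambda$ variables to zero. Then (9)–(11) hold. Both constructions preserve the objective value. ∎

### 4.2 Integrality gap

**Lemma 6.** *Let $y\in\Lambda(G)$ and $L=n-y(A)$. Then $L\ge1$ and $Z(G)=O(L^2g(L))$.*

*Proof.* By (9)–(11),
$$L=\sum_q\sum_v\lambda^q(a_v=\bot)\ge\sum_qq\,\lambda^q_\emptyset.$$
So $\lambda^q_\emptyset>0$ for some $q\le L$. Then $\lambda^q/\lambda^q_\emptyset$ is a $2q$-bounded local system, and Proposition 2 applies. ∎

We can now prove the main result. The implied constants are absolute.

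**Proposition 4.** *For every instance of CPDS, the value $z$ of the linear relaxation of PAT-IP satisfies*
$$\mathrm{OPT}=O\big((k+1)^2z^2\,g((k+1)z)\big)\qquad\text{and}\qquad\frac{\mathrm{OPT}}{z}=O\big((k+1)\sqrt{n\,g(n)}\big).$$

*Proof.* Take an optimal point of the relaxation and put $L=n-y(A)$. Summing (4) over $V$ and using (5), we get $n\le(k+1)z+y(A)$. By (7), $y(A)\le|V_P|$. Thus
$$|V\setminus V_P|\le L\le(k+1)z. \tag{12}$$
Remark 1(c) and Lemma 6 give $\mathrm{OPT}\le Z(G)+L=O(L^2g(L))$, which proves the first bound. Since $\mathrm{OPT}\le n$ and $L\le n$, we also have $\mathrm{OPT}^2=O(nL^2g(n))$. The second bound follows from (12). ∎

Taking $k=0$ and $V_P=V$, we obtain gap $O(\sqrt{n\,g(n)})$ for zero forcing on all graphs. Taking $k=\Delta$, we obtain the same bound for PDS on graphs of bounded degree.

### 4.3 Formulation based on a tree decomposition

Suppose that a tree decomposition of width $t$ is given. We may assume that its tree $\mathcal T$ is rooted, has $O(n)$ nodes, and has at most two children per node. For a subtree $\mathcal S$, let $U(\mathcal S)$ be the set of vertices that occur only in bags of $\mathcal S$.

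Let $\mathcal U$ consist of the nonempty sets $U(\mathcal S)$, where $\mathcal S$ is a component of $\mathcal T$ after deleting one or two nodes. Define TW-IP by adding to PAT-IP, with separate continuous variables for each $U$, the constraints
$$y|_{A(G[U])}\in\Lambda(G[U])\qquad U\in\mathcal U.$$

**Proposition 5.** *TW-IP is a correct formulation for CPDS with $O(n^6(\Delta+1)^8\log(2n))$ variables and constraints. Its integrality gap is $O((k+1)(t+1)g(t))$.*

*Proof.* We have $|\mathcal U|=O(n^2)$, which gives the size. Admissible sets restrict to admissible sets of induced subgraphs, so correctness follows as in Proposition 3.

Take an optimal point of the relaxation. Put $r_v=1-\sum_uy_{uv}\ge0$, so that $r(V)=L=n-y(A)$. By (12) and Remark 1(c), it suffices to show that $Z(G)=O(L(t+1)g(t))$. If $L\le t+1$, this follows from Lemma 6. Assume that $L>t+1$.

Process $\mathcal T$ from the leaves upwards. At a node $i$, let $\mathcal S_i$ consist of $i$ and the nodes reached from it by descending through unmarked nodes only. Mark $i$ if $r(U(\mathcal S_i))>t+1$. The subtrees $\mathcal S_i$ of marked nodes are disjoint, so at least one and at most $L/(t+1)$ nodes are marked. Every subtree $\mathcal S$ of unmarked nodes has $r(U(\mathcal S))\le t+1$.

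Close the marked set under lowest common ancestors. The resulting set $M$ has at most $2L/(t+1)$ nodes. The forest $\mathcal T-M$ has at most $2|M|+1$ components, each adjacent to one or two nodes of $M$. Let $B$ be the union of the bags of $M$, so $|B|\le2L$.

The nonempty sets $U=U(\mathcal S)$ of these components partition $V\setminus B$ and belong to $\mathcal U$. Each $N(U)$ is contained in at most two bags of $M$. By (7),
$$|U|-y(A(G[U]))\le r(U)+|N(U)|\le3(t+1).$$
By Lemma 6, $G[U]$ has an admissible set with $O((t+1)^2g(t))$ roots. The union of these sets is admissible in $G$, because all additional precedence arcs start in $B$ and no arc enters $B$. Therefore
$$Z(G)\le2L+\Big(\frac{4L}{t+1}+1\Big)\,O\big((t+1)^2g(t)\big)=O\big(L(t+1)g(t)\big).\qquad∎$$

## 5. Comparison with ILP formulations from the literature

Lucci et al. (2026, Section 5) adapt three further formulations to CPDS. The infection models BRI-IP and JOV-IP use time variables. When these all equal $1$, every constraint of both models follows from (4)–(7) together with $y_{uv}+y_{vu}\le1$ and $y_{uv}\le1-1/n$.

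The third formulation is FORT-IP. For $V_P=V$, a *fort* is a nonempty set $F$ such that each vertex of $N(F)$ has at least two neighbors in $F$. FORT-IP consists of (5) and one inequality per minimal fort $F$, and that inequality is implied by $s(F)\ge1$.

**Proposition 6.** *Fix $k\ge0$ and let $V_P=V$.*

*(a) There are arbitrarily large connected graphs of treewidth two and maximum degree three with $\mathrm{OPT}\ge n/5$, on which the relaxation of EFPS-IP with (6) and (7) has value $0$.*

*(b) There are arbitrarily large $10$-regular graphs with $\mathrm{OPT}=\Omega(n/(k+1))$, on which the relaxations of FPS-IP, EFPS-IP, BRI-IP, JOV-IP and FORT-IP, imposed jointly with (6) and (7), have value $O(1)$.*

*Proof.* Since $V_P=V$, we have $|\varphi(x,v)|=[xv\in E]+|N(x)\cap N(v)|$. Constraints (8) hold whenever $y(\varphi(x,v))\le1/2$ for all arcs, because $|C|/2\le|C|-1$.

(a) Take $n/5$ disjoint 5-cycles and select two nonadjacent vertices in each. Join the cycles in a row by edges between selected vertices, using each selected vertex at most once. The three unselected vertices of a cycle form a fort. The first of them to be monitored cannot be the target of a propagation, so that cycle contains a PMU.

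Set $s=0$ and $w=0$. Set $y=1/2$ on both orientations of each cycle edge, and $y=0$ elsewhere. Then (4)–(7) hold. The girth is five, so $|\varphi(x,v)|\le1$, and (8) holds too.

(b) There is a constant $0<\kappa\le1/2$ such that almost every $10$-regular graph satisfies $|N(F)|\ge7.5|F|$ whenever $|F|\le\kappa n$ (Hoory et al., 2006, Section 4.6). Take a large graph with this property.

Counting edges shows that a fort satisfies $2|N(F)|\le10|F|$. So every fort has more than $\kappa n$ vertices. For distinct vertices $x$ and $v$,
$$15\le|N(\{x,v\})|=20-2[xv\in E]-|N(x)\cap N(v)|,$$
and hence $|\varphi(x,v)|\le5$. Set $s_v=1/(\kappa n)$, $\ w=0$ and $y_{uv}=(1-1/(\kappa n))/10$, and set all time variables to $1$. This point satisfies all the listed constraints and has value $1/\kappa$.

For the integer bound, take a solution and a proper calculation that exhausts (DR) first. Let $X$ be the set monitored by (DR), so that $|X|\le(k+1)|S_\rho|$. During the propagations, the number of monitored vertices that have not yet propagated remains equal to $|X|$.

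Put $m=\lfloor\kappa n\rfloor$. If $|X|>n-m$, then $|X|\ge m$. Otherwise, at some moment the unmonitored set $F$ has exactly $m$ vertices. No vertex of $N(F)$ has propagated by then, so again $|X|\ge|N(F)|\ge m$. ∎

For fixed $k$, TW-IP has constant gap on the graphs of part (a). We finally show that the capacity cannot be removed from Proposition 4, whatever relaxation is used.

**Proposition 7.** *Let $a,b\ge0$ with $a+b<1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time computable lower bound $z\le\mathrm{OPT}$ satisfies $\mathrm{OPT}=O((k+1)^an^bz)$ on all instances.*

*Proof.* Given a graph $H$ on $h$ vertices and an integer $0\le j<h$, deciding whether $Z(H)\le j$ is $\mathcal{NP}$-hard (Aazami, 2008). Take $m$ disjoint copies of $H$ and add a hub adjacent to all their vertices. Let $V_P$ contain every vertex except the hub, and let $k=mj$. Then $k+1\le n=mh+1$.

If $Z(H)\le j$, one PMU at the hub suffices, so $z\le1$. Otherwise, every copy without a PMU needs at least $j+1$ channels of the hub. Then
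$$\mathrm{OPT}\ge m-\frac{mj}{j+1}\ge\frac mh,$$
and so $z=\Omega\big(m/(h\,n^{a+b})\big)$. This exceeds $1$ when $m$ is a sufficiently large polynomial in $h$. Thus $z$ distinguishes the two cases. ∎

## 6. Conclusions and future work

The exponential families of FPS and EFPS constraints can be replaced by a stronger system of polynomial size. For fixed capacity, the resulting relaxation has gap $O(\sqrt{n\log n\log\log n})$ on every graph, whereas the earlier CPDS relaxations jointly have a linear gap.

These results are theoretical. We report no experiments, and PAT-IP is too large to be written out for networks with thousands of vertices. However, the constraint $y|_{A(G[U])}\in\Lambda(G[U])$ is valid for every nonempty $U\subseteq V$. It can therefore be imposed on small regions, or used there to generate cuts for EFPS-IP.

We do not know the exact worst-case gap of PAT-IP. Remark 3 shows that the rigidity estimate is tight, so a smaller exponent would need a further idea. It also remains open whether patterns on more than four vertices give a smaller exponent.
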